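# Prior Domain Knowledge in the Sampling Process Improves the Minimax Rate of Learning Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax rate for learning nonlinear dynamics from an imperfect prior model. The error of the prior lies in a Matérn RKHS ball, and the learned model must be accurate along the trajectories of every Hölder feedback controller. The optimal rate is attained by a sampler that concentrates on regions where the data disagree with the prior. It needs no state resets and no coverage assumption, and resets cannot improve on it. Every sampler that ignores the prior is polynomially slower, even when its final estimate uses the prior. For Lipschitz controllers and systems with no more inputs than states, accuracy under all controllers at once is attained at the classical rate for average squared error.

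## I. Introduction

An imperfect physical model can enter a learning algorithm through the estimate of the dynamics or through the choice of data. Miller, Thorpe, and Topcu [1] proposed using it for both, by steering exploration toward discrepancies between the observations and the prior model. They show that the predictive variance vanishes on a finite state-action space, provided each episode visits a point of above-average variance. The discrepancy plays no part in that argument. It therefore leaves open whether using the prior to select data lowers the sample complexity.

We show that it does, and we find the exact exponent. Let the state and action have dimensions $d_x$ and $d_u$, put $d=d_x+d_u$, and let the error of the prior have Sobolev smoothness $s>d/2$. Accuracy $\epsilon$ under all $\alpha$-Hölder controllers takes $\tilde\Theta(\epsilon^{-2-\kappa})$ episodes, where

$$
\kappa=\max\left\{\frac{d}{s-(1-\alpha)d_u/2},\ \frac{d-\alpha d_u}{s-d_u/2},\ \frac{d_u}{s-d_u/2}\right\}. \tag{1}
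$$

If the prior is withheld from the sampler, $\kappa$ is replaced by

$$
\kappa_0=\frac{d}{s-d_u/2}, \tag{2}
$$

which is strictly larger for every $\alpha>0$.

Two facts produce the gain: 1) an RKHS norm bound limits how many small regions can carry a large discrepancy, and 2) a regular controller can accumulate error from those regions only where they cluster. Clusters can be found at much lower cost than individual regions.

Exploration of kernelized dynamics has mostly been analyzed through predictive variance [2], [3]. For a Matérn kernel of order $\nu=s-d/2$, Kayal et al. [4] obtain reward-free sample complexity $\tilde O(\epsilon^{-2-d/\nu})$. They place the kernel assumption on transition densities and require accuracy from every initial state. Hu and Simchi-Levi [5] find minimax regret exponents for reinforcement learning in Sobolev spaces, and observe that averaging over states acts like $d_x/2$ extra derivatives. The same effect gives our benchmark $\kappa_0=d/(\nu+d_x/2)$. The new phenomenon is that the discrepancy allows a learner to go below it.

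In noisy regression, adaptive designs do not improve the exponent for Hölder balls in $L^2$ [6] or Besov balls in $L^\infty$ [7]. Bull [7] obtains a gain under an additional detectability assumption, which we do not need. Polynomial gains are known for noiseless parametric integration [8] and for particular linear bandits [9]. Our search borrows the idea of ranking multiscale coefficients from [7], and that of estimating local norms before allocating samples from [8]. Jiang [10] studies finite MDPs whose simulator is wrong at a few pairs. Dann, Mansour, and Mohri [11] prove convergence of a scheme that selects data by model error. To our knowledge, neither the rate (1) nor its separation from (2) was known.

The main contribution is an algorithm attaining (1) along trajectories, for any bounded measurable prior and with polynomial dependence on the horizon (Theorem 1). A matching lower bound holds even with arbitrary resets (Theorem 2). We also show that the three features combined in [1] are each necessary (Theorem 3). The exponent reverts to (2) if the sampler does not use the prior, does not use earlier episodes, or, when $d_u\le d_x$, does not use the current state.

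Section II states the problem. Section III gives the algorithm and proves the upper and lower bounds. Section IV evaluates the exponents and derives the consequences for control.

## II. Preliminaries & Problem Statement

### A. Problem Statement

Consider episodes of length $N\ge1$ of the system

$$
x_{t+1}=f(x_t,u_t)+w_t,\qquad x_t\in\mathbb R^{d_x},\quad u_t\in\mathcal U=[0,1]^{d_u}.
$$

Here $d_x,d_u\ge1$, and $x_0,w_0,\dots,w_{N-1}$ are independent $\mathcal N(0,\sigma^2I)$ vectors with $0<\sigma\le1$. We write $z=(x,u)$ and $|\cdot|$ for the Euclidean norm. The learner knows a prior model $p_0$, and $g=f-p_0$ is the *discrepancy*.

**Assumption 1.** The prior is Borel and $|p_0|\le R$, where $R\ge1$. The discrepancy extends to $\mathbb R^d$ with $\|g\|_{H^s}\le B\le1$, where $s>d/2$.

A policy is a sequence of Borel maps $\pi_t:\mathbb R^{d_x}\to\mathcal U$. Fix $\alpha\in[0,1]$ and $L\ge1$. A map is *admissible* if $|\pi(x)-\pi(x')|\le L|x-x'|^\alpha$ for all $x,x'$. When $\alpha=0$, we declare every Borel map admissible. Let $\Pi$ consist of the policies made of admissible maps, and let $\mathbb P_f^\pi$ be the law of the trajectory.

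A learner knows $p_0$ and the parameters above. It runs at most $T$ episodes, choosing actions by any rule, and returns a Borel model $\hat f$. We measure its error by

$$
\mathcal E^2=\sup_{\pi\in\Pi}\mathbb E_f^\pi\sum_{t<N}|\hat f(z_t)-f(z_t)|^2,
\qquad
\mathcal V=\sup_{\pi\in\Pi}\mathrm{TV}\big(\mathbb P_f^\pi,\mathbb P_{\hat f}^\pi\big).
$$

Define $\mathcal V_1$ like $\mathcal V$, but using only $(x_0,u_0,x_1)$. The chain rule and Pinsker's inequality give

$$
\mathcal V_1\le\mathcal V\le\mathcal E/(2\sigma). \tag{3}
$$

We prove upper bounds for $\mathcal E$ and lower bounds for $\mathcal V_1$, so the rates hold for all three. Unless stated otherwise, constants $c,C>0$ depend only on $d_x,d_u,s,\alpha$.

### B. Matérn Kernels and Standard Estimates

The RKHS of the Matérn kernel of order $\nu$ is $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm [12]. Assumption 1 is thus the usual assumption for a Gaussian process model with mean $p_0$. By Sobolev embedding, there is $C_0\ge1$ such that

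$$
|g|\le C_0,\qquad |g(z)-g(z')|\le C_0|z-z'|^{\min\{\nu,1/2\}}. \tag{4}
$$

The Bramble–Hilbert lemma, which also holds for fractional $s$ [13], combines with Sobolev embedding to give

$$
\inf_{\deg P<s}\ \sup_Q|g-P|\le Ch^{s-d/2}|g|_{H^s(Q)} \tag{5}
$$

on any cube $Q$ of side $h$. The Sobolev–Slobodeckij seminorms in (5) satisfy $\sum_Q|g|^2_{H^s(Q)}\le C\|g\|^2_{H^s}$ over disjoint cubes.

If $Z$ is a sum of independent indicators with mean $\mu$, then each inequality in

$$
\mu/2-\Lambda\le Z\le2\mu+\Lambda \tag{6}
$$

fails with probability at most $e^{-\Lambda}$. This follows from Markov's inequality for $e^{\pm Z}$. The lower bound also holds for $n$ adapted indicators with conditional means at least $\mu/n$.

### C. Restricted Samplers

A learner has *resets* if, before any transition, it may move the state to a point of its choice.

**Definition 1.** A learner's sampler is

- *prior-blind* if its rule for collecting data does not depend on $p_0$;
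- *nonadaptive* if the rules for all episodes are drawn in advance, and each rule sees only its own episode;
- *open-loop* if it has no resets and chooses each $u_t$ before $x_t$ is revealed.

The first two types may use resets. In all cases, the final estimate may use $p_0$ and all the data.

Maximum-variance sampling with a fixed kernel and resets is both prior-blind and nonadaptive. OpAx [2] is prior-blind when the prior is added only to its final estimate. The method of [1] has none of these restrictions.

## III. Active Sampling Using the Discrepancy

The algorithm first learns how to reach small cells of the state space. In each cell it then solves the following problem.

**The local problem.** Let $\eta\in(0,1]$ and $A\ge1$, and suppose $\|g\|_{H^s}\le A\eta$ and $|g|\le C_0$. In each round, a state is drawn independently from an unknown density $\rho$ on $[0,1]^{d_x}$, with $1/e\le\rho\le e$. The learner sees $x$, chooses $u$, and observes $y=g(x,u)+w$. It seeks an error of order $\eta$ in every seminorm

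$$
\|v\|_\pi^2=\int_{[0,1]^{d_x}}|v(x,\pi(x))|^2dx,\qquad \pi\text{ admissible}.
$$

**Details and probes.** Let $\mathcal Q_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$, called cubes of *level* $j$. The state projection of a cube is its *column*. Let $P_Q$ be the projection of $g$ onto polynomials of degree less than $s$ in $L^2(Q,\rho\,dx\,du)$. Define

$$
\Delta_Q=\sum_{Q'\text{ child of }Q}\mathbf 1_{Q'}(P_{Q'}-P_Q),\qquad a_Q=\sup|\Delta_Q|,
$$

omitting the subtraction of $P_Q$ at level $0$.

To *probe* $Q$ at accuracy $\tau$, collect $\lceil C\Lambda/\tau^2\rceil$ samples in $Q$, where $\Lambda$ is a confidence parameter. Then form $\hat\Delta_Q$ by replacing the projections with least-squares fits. Cubes of one level are probed in batches. When a state arrives, take the first unfinished cube of the batch over its column, and play an action uniformly from that cube's action range. If there is no such cube, ignore the round.

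**The search.** Write $i'=\lfloor\alpha i\rfloor$. At *depth* $i$, a *block* is a dyadic state cube of side $2^{-i}$, and a *band* is a dyadic action cube of side $2^{-i'}$. A *box* is the product of a block and a band. Boxes of successive depths are nested. Put

$$
k_j=\big\lfloor A^22^{-j(2s-d_u)}\big\rfloor,\qquad J=\max\{j:k_j\ge1\}.
$$

Let $C_1\ge1$ be the uniform bound on $a_Q$ from Lemma 2 below. For each level $j\le J$ and each threshold $\theta\in\{\eta,2\eta,4\eta,\dots\}$ with $\theta\le C_1$, activate the single box of depth $0$. Then, for $i=0,\dots,j$:

1. Select each level-$j$ cube in an active depth-$i$ box independently with probability
$$q=\min\{1,\ \Lambda\theta^2\eta^{-2}2^{-(j-i)d_x}\}.$$
2. Probe the selected cubes at accuracy $\theta/4$. Flag those with $\sup|\hat\Delta_Q|\ge3\theta/4$.
3. Over each block, keep the $k_j$ active boxes with the most flags from this step, or all of them if there are fewer. Discard the rest. If $i<j$, activate the children of the kept boxes.

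Finally, probe at accuracy $\eta$ every level-$j$ cube in a kept depth-$j$ box. Call these cubes *fitted*. The output $\hat g$ is the sum of these final estimates $\hat\Delta_Q$, with one term for each fitted cube.

### A. Sample Complexity Guarantee

The cost of depth $i$ at level $j$ will be governed by

$$
W_{ij}=2^{id_x+jd_u}\min\{1,k_j2^{-i'd_u}\},\qquad W=\max_{0\le i\le j\le J}W_{ij}.
$$

**Lemma 1.** We have $cA^\kappa\le W\le CA^\kappa$ and $W\ge2^{Jd_x}$.

*Proof.* Up to a bounded additive error, $\log_2W_{ij}$ equals

$$
F(i,j)=id_x+jd_u+\min\{0,\ 2\log_2A-(2s-d_u)j-\alpha d_ui\}.
$$

Since $F$ is Lipschitz, we may maximize over the real triangle $0\le i\le j\le j_*$, where $j_*=\log_2A/(s-d_u/2)$. Put $j_1=\log_2A/(s-(1-\alpha)d_u/2)$. The segment from $(0,j_*)$ to $(j_1,j_1)$ splits the triangle into two on which $F$ is affine. The values at their vertices are $0$, $dj_1$, $(d-\alpha d_u)j_*$, and $d_uj_*$. Their maximum is $\kappa\log_2A$. Also $W_{JJ}\ge2^{Jd_x}$, because $k_J\ge1$. ∎

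**Lemma 2.** In the local problem, $g=\sum_j\sum_{Q\in\mathcal Q_j}\Delta_Q$ uniformly on $[0,1]^d$, $a_Q\le C_1$, and

$$
\sum_{Q\in\mathcal Q_j}a_Q^2\le CA^2\eta^22^{-j(2s-d)}. \tag{7}
$$

For $\Lambda\ge1$ and $\tau\le C_1$, a probe satisfies $\sup|\hat\Delta_Q-\Delta_Q|\le\tau$ with probability at least $1-e^{-\Lambda}$. A level-$j$ batch with at most $v\ge1$ cubes per column takes at most $C2^{jd_x}v\Lambda/\tau^2$ rounds, except with probability $2^{jd_x}e^{-\Lambda}$.

*Proof.* Rescale $Q$ to the unit cube. The conditional sampling density lies in $[e^{-2},e^2]$. By equivalence of norms on polynomials, the projection is then bounded in the supremum norm by a constant. This gives $a_Q\le C_1$. It also shows that $\sup_Q|g-P_Q|$ is at most a constant times (5). Summing squares gives (7), where at level $0$ we use $\sup|g|\le C\|g\|_{H^s}$. The series telescopes, and (5) gives uniform convergence.

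The assignment of rounds to cubes depends only on the columns of the arriving states. The samples assigned to $Q$ are therefore i.i.d. from $\rho\,dx\,du$ conditioned on $Q$.

Let $\varphi$ be the rescaled monomial basis, and let $Q'$ be $Q$ or one of its children. The coefficients of $P_{Q'}$ are

$$
\mathbb E[\mathbf 1_{Q'}\varphi\varphi^\top]^{-1}\,\mathbb E[\mathbf 1_{Q'}\varphi y^\top].
$$

The matrix being inverted has eigenvalues in $[c,C]$. All entries are means of variables with bounded sub-Gaussian norm. By Hoeffding's inequality, their empirical versions are all within $c\tau$ with probability at least $1-e^{-\Lambda}$. This proves the accuracy claim.

Each column receives a round with probability at least $2^{-jd_x}/e$. The last claim follows from (6). ∎

The next lemma is the central step.

**Lemma 3.** Let $\delta\in(0,1)$ and $\Lambda\ge C\log(eA/(\eta\delta))$. With probability at least $1-\delta$, the search uses at most $C\Lambda^5A^\kappa/\eta^2$ rounds, and

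$$
\|\hat g-g\|_\pi^2\le CL^{d_u}\Lambda^4\eta^2\qquad\text{for every admissible }\pi.
$$

*Proof.* There are at most $C\log^3(eA/\eta)$ batches. In each we apply Lemma 2 and (6), conditionally on the past, to at most $C2^{Jd}\le CA^{\kappa_0}$ events. None of these events depends on $\pi$. By a union bound, we may assume that they all hold.

*Cost.* At depth $i$, at most $2^{d_u}k_j$ boxes are active over a block. Each box has $2^{(j-i')d_u}$ cubes per column, and a column has $2^{jd_u}$ cubes in total. Hence at most $2^{d_u}2^{-id_x}W_{ij}$ cubes per column lie in active boxes.

By (6), $\theta\ge\eta$, and $W\ge2^{jd_x}$, at most $C\Lambda\theta^2\eta^{-2}2^{-jd_x}W$ cubes per column are selected. By Lemma 2, the batch takes at most $C\Lambda^2W/\eta^2$ rounds. The fitting batch has at most $2^{-jd_x}W_{jj}$ cubes per column and obeys the same bound. Summing over batches and applying Lemma 1 gives the stated cost.

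*Discarded boxes.* Fix $j,\theta,i$. A selected cube is flagged if $a_Q\ge\theta$, and only if $a_Q\ge\theta/2$. For a block $I$ and a box $Y$, set

$$
\mathsf e(I)=\sum_{Q\in\mathcal Q_j\text{ over }I}a_Q^2,\qquad
n(Y)=\#\{Q\in\mathcal Q_j:Q\subset Y,\ a_Q\ge\theta\}.
$$

At most $4\mathsf e(I)/\theta^2$ cubes over $I$ have $a_Q\ge\theta/2$. By (6), there are at most $8q\,\mathsf e(I)/\theta^2+\Lambda$ flags over $I$, and an active box $Y$ has at least $q\,n(Y)/2-\Lambda$ flags. A discarded box holds at most a fraction $1/k_j$ of the flags over its block. If $q<1$, it follows that every discarded $Y$ over $I$ satisfies

$$
\theta^2n(Y)\le\frac{16\,\mathsf e(I)}{k_j}+4\eta^22^{(j-i)d_x}. \tag{8}
$$

If $q=1$, every cube in an active box is selected. The same counting gives $\theta^2n(Y)\le4\mathsf e(I)/k_j$, so (8) holds again.

*Error at a level $j\le J$.* The level-$j$ error is at most $\eta$ on fitted cubes and on cubes with $a_Q<\eta$. Any other cube has error at most $a_Q$, where $a_Q\in[\theta,2\theta)$ for one of the thresholds. It lies in a box discarded at some depth of the search for that threshold.

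Over a depth-$i$ block, an admissible map varies by at most $CL2^{-i'}$. Its graph therefore meets at most $CL^{d_u}$ boxes over that block. A level-$j$ cube accounts for at most $2^{-jd_x}$ of the state volume. By (8), one pair $(\theta,i)$ contributes to the squared error at most

$$
CL^{d_u}2^{-jd_x}\sum_I\left(\frac{\mathsf e(I)}{k_j}+\eta^22^{(j-i)d_x}\right)\le CL^{d_u}\eta^2.
$$

Here we used that there are $2^{id_x}$ blocks, and that (7) gives $\sum_I\mathsf e(I)\le Ck_j\eta^22^{jd_x}$. There are at most $C\Lambda^2$ pairs $(\theta,i)$. Each level thus has error at most $CL^{d_u/2}\Lambda\eta$ in $\|\cdot\|_\pi$.

*Remaining levels.* By (7), level $j$ has seminorm at most $CA\eta2^{-j(s-d_u/2)}$. These bounds sum to at most $C\eta$ over $j>J$. The triangle inequality completes the proof. ∎

To supply the local problem with states, we need reaching probabilities up to a constant factor. We use known-state exploration as in R-max [14], followed by a policy cover as in [15]. Gaussian changes of measure were used for kernelized dynamics in [3].

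**Lemma 4.** Let $0<\zeta\le1/e$, and suppose $|f'-f''|\le\beta$ with $3N\beta^2\log(1/\zeta)\le\sigma^2$. For any rule controlling one episode, with or without resets, and any event $E$,

$$
\mathbb P_{f'}(E)\le e\,\mathbb P_{f''}(E)+\zeta .
$$

*Proof.* Put $b_t=(f'-f'')(z_t)$. Under $f'$, the log-likelihood ratio is $Z=\sigma^{-2}\sum_t(\langle b_t,w_t\rangle+|b_t|^2/2)$. Successive conditioning gives

$$
\mathbb E e^{\lambda Z}\le\exp\big(\lambda(\lambda+1)N\beta^2/(2\sigma^2)\big).
$$

At $\lambda=2\log(1/\zeta)$ this is at most $1/\zeta$, so $\mathbb P_{f'}(Z>1)\le\zeta$. On $\{Z\le1\}$, the likelihood ratio is at most $e$. ∎

Set $R'=\lceil R+C_0+\sqrt{2\log(2Nd_x/\zeta)}\rceil$ and $\mathcal X_0=[-R',R']^{d_x}$. Under $f$ and any policy, $x_0,\dots,x_{N-1}$ all lie in $\mathcal X_0$ with probability at least $1-\zeta$.

**Lemma 5.** Let $0<\zeta\le1/e$ and $\delta\in(0,1)$. Within $\zeta^{-1}\big(2NR\sigma^{-1}\log(1/(\zeta\delta))\big)^C$ episodes, one can construct a model $\bar f$ such that, with probability at least $1-\delta$, all policies $\pi$ and events $E$ satisfy

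$$
\mathbb P_f^\pi(E)\le e\,\mathbb P_{\bar f}^\pi(E)+21\zeta,\qquad
\mathbb P_{\bar f}^\pi(E)\le e\,\mathbb P_f^\pi(E)+8\zeta. \tag{9}
$$

*Proof.* Put $\beta=\sigma/\sqrt{3N\log(1/\zeta)}$. Using (4), partition $\mathcal X_0\times\mathcal U$ into $S_0\le(2R'/\beta)^C$ tiles on which $g$ varies by at most $\beta/3$. A tile becomes *known* after $m=\lceil C\beta^{-2}\log(2S_0/\delta)\rceil$ visits.

On a known tile, let $\bar f-p_0$ be the mean of the first $m$ residuals $x_{t+1}-p_0(z_t)$, rounded within $\beta/3$ to a fixed lattice. Elsewhere let $\bar f=p_0$. Rounding leaves countably many possible models, so the policy choices below are measurable.

The noises at successive visits to a tile are independent Gaussians. With probability at least $1-\delta/2$, we therefore have $|\bar f-f|\le\beta$ on all known tiles at all times.

Let $O$ be the event that some $z_t$, $t<N$, lies outside the known tiles. While some policy has $\mathbb P_{\bar f}^\pi(O)>7\zeta$, run one such policy for an episode and update $\bar f$.

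Let $\tilde f$ equal $\bar f$ on known tiles and $f$ elsewhere. While the model is accurate on known tiles, Lemma 4 applies to $f$ and $\tilde f$. When $\tilde f$ and $\bar f$ are driven by the same noise, $O$ occurs for both or for neither, and outside $O$ the trajectories agree. An executed policy thus has $\mathbb P_f^\pi(O)\ge6\zeta/e\ge2\zeta$. It visits an unknown tile with probability at least $\zeta$.

At most $S_0m$ episodes can visit an unknown tile. By (6), the loop ends within $C\zeta^{-1}(S_0m+\log(2/\delta))$ episodes, except with a further probability $\delta/2$. We stop at this budget in any case.

When the loop ends, $\mathrm{TV}(\mathbb P_{\tilde f}^\pi,\mathbb P_{\bar f}^\pi)\le7\zeta$ for all $\pi$. Applying Lemma 4 in both directions gives (9). ∎

**Theorem 1.** Suppose Assumption 1 holds. Let $0<\epsilon\le B$ and $0<\delta<1/2$, and put $\Gamma=2NRL\sigma^{-1}\log(e/(\epsilon\delta))$. There is a learner without resets that uses at most

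$$
\Gamma^C\,\epsilon^{-2}(B/\epsilon)^\kappa
$$

episodes and achieves $\mathcal E\le\epsilon$ with probability at least $1-\delta$.

*Proof.* Let $\zeta\le\min\{\epsilon^2,1/e\}$, to be chosen below. Apply Lemma 5 with failure probability $\delta/2$. Partition $\mathcal X_0$ into $S$ cubic cells of side $r$, where $1/r=\lceil2d_xR'/\sigma^2\rceil$.

*State densities.* Under any policy, the law of $x_t$ is a mixture of Gaussians $\mathcal N(\mu,\sigma^2I)$ with $|\mu|\le R'$. For $x,x'$ in one cell,

$$
\frac{\big||x-\mu|^2-|x'-\mu|^2\big|}{2\sigma^2}\le\frac{2d_xrR'}{\sigma^2}\le1.
$$

After conditioning on the cell and rescaling it to $[0,1]^{d_x}$, the density therefore lies in $[1/e,e]$. Admissible maps remain admissible under this rescaling. By the Fourier definition of $H^s$, the rescaled discrepancy has norm at most $r^{-d_x/2}B$.

*Reaching a cell.* For a cell $X$, let $p_X=\sup\mathbb P_{\bar f}^\pi(x_t\in X)$, where the supremum is over all policies and $t<N$. If $p_X\le32\zeta$, set $\hat f=p_0$ over $X$. Do the same outside $\mathcal X_0$. By (4) and (9), these regions contribute at most $CNS\zeta$ to $\mathcal E^2$.

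For every other cell, choose $(\pi_X,t_X)$ attaining at least $p_X/2$. Then (9) gives

$$
\mathbb P_f^{\pi_X}(x_{t_X}\in X)\ge\frac{p_X}{4e},\qquad
\sup_{\pi,\,t<N}\mathbb P_f^\pi(x_t\in X)\le4p_X. \tag{10}
$$

*Running the search.* In each episode devoted to $X$, follow $\pi_X$ until time $t_X$. If $x_{t_X}\in X$, pass this state to the search, play the action it chooses, and return the residual $x_{t_X+1}-p_0(z_{t_X})$. As in [4], only one transition per episode is used. This realizes the local problem with

$$
\eta^2=\zeta/p_X,\qquad A=r^{-d_x/2}B/\sqrt\zeta,\qquad \Lambda=C\log\big(AS/(\zeta\delta)\big).
$$

By Lemma 3, the search needs at most $C\Lambda^5A^\kappa p_X/\zeta$ rounds. By (10) and (6), a budget of $C\Lambda^5A^\kappa/\zeta$ episodes supplies them. These statements hold for all cells together with probability at least $1-\delta/2$. Over $X$, set $\hat f=p_0+\hat g$ in the original coordinates.

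By (10) and the density bound, each cell and time contributes at most $4e\,p_X\cdot CL^{d_u}\Lambda^4\eta^2$ to the expected squared error of any $\pi\in\Pi$. Hence

$$
\mathcal E^2\le CNSL^{d_u}\Lambda^4\zeta.
$$

Take $\zeta=\epsilon^2\Gamma^{-p}$ with $p\ge2$. Both $1/r$ and the factor multiplying $\zeta$ above are at most $(p\Gamma)^C$, with $C$ independent of $p$. Since $\Gamma\ge2$, a sufficiently large constant $p$ gives $\mathcal E\le\epsilon$. The total cost is that of Lemma 5 plus $CS\Lambda^5A^\kappa/\zeta$, which has the stated form. ∎

### B. Optimality Guarantee

In this subsection, constants may also depend on $N$ and $\sigma$. Any learner, with or without resets, makes at most $n=NT$ sequential noisy queries to $f$. We regard the initial states as part of its private randomness.

The following lemma combines Assouad's method with the hidden-bump argument used for kernel bandits [16]. For $\gamma\le G$ and $l\le K$, let $\phi_{\gamma l}$ be $[0,1]$-valued functions with disjoint supports. Let $\lambda_{\gamma l}$ be a probability measure on $\{\phi_{\gamma l}=1\}$. Draw $\xi_\gamma\in\{-1,0,1\}$ and $l_\gamma\in\{1,\dots,K\}$ independently and uniformly. For a fixed $p_0$, a unit vector $e_1$, and $a>0$, put

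$$
f=p_0+a\sum_\gamma\xi_\gamma\phi_{\gamma l_\gamma}e_1,\qquad
\ell=\frac1G\sum_\gamma\int\min\{1,|\hat f-f|/a\}\,d\lambda_{\gamma l_\gamma}.
$$

**Lemma 6.** If the expected number of queries in the union of the supports is $\bar n$, then

$$
\mathbb E\ell\ge\frac13\left(1-\frac a\sigma\sqrt{\frac{3\bar n}{GK}}\right).
$$

In particular, $\bar n\le\sigma^2GK/(12a^2)$ implies $\mathbb P(\ell>1/12)\ge1/11$.

*Proof.* Fix $\gamma$ and condition on the parameters of the other groups. Let $\mathbb P_0$ be the law of the learner's data and randomness when $\xi_\gamma=0$. Let $\mathbb P_l^\pm$ be the law when $(\xi_\gamma,l_\gamma)=(\pm1,l)$. Let $n_{\gamma l}$ count the queries in the support of $\phi_{\gamma l}$.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_l^\pm)\le a^2\mathbb E_0n_{\gamma l}/(2\sigma^2)$. By Pinsker's inequality,

$$
\mathrm{TV}(\mathbb P_l^+,\mathbb P_l^-)\le(a/\sigma)\sqrt{\mathbb E_0n_{\gamma l}}.
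$$

For any $\hat f$, the two values of the $\gamma$th integral under the two signs lie in $[0,1]$ and sum to at least $1$. Their respective expectations therefore sum to at least $1-\mathrm{TV}(\mathbb P_l^+,\mathbb P_l^-)$.

Average over $l$, the other parameters, and $\gamma$. Jensen's inequality and $\mathbb E[n_{\gamma l}\mid\xi_\gamma=0]\le3\mathbb En_{\gamma l}$ give the first claim. The second follows from $\mathbb E\ell\ge1/6$ and $0\le\ell\le1$. ∎

To construct the bumps, fix a smooth function with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. For a cube $I$, let $\psi_I$ be its tensor product rescaled to $I$. It equals $1$ on the *core* of $I$, the concentric cube with one third of the side. For a state cube $I$ and an action cube $V$, put

$$
\phi_{I,V}(x,u)=\psi_I(x)\,\psi_V(u/\omega),
$$

where $\omega\in(0,1)$ is a small constant depending only on the dimensions.

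Let $0<a\le c_2B$ and $A=c_2B/a$, where $c_2\le1$ is a small constant. Define $k_j$, $J$, and $W_{ij}$ from this $A$. Consider any sum $g$ of disjointly supported bumps $\pm a\phi_{I,V}e_1$, whose cubes have sides at least $2^{-j}$ and whose total support has volume at most $k_j2^{-jd_u}$. For $m=0$ and $m=\lceil s\rceil$, differentiation gives $\|g\|_{H^m}^2\le Ca^2k_j2^{j(2m-d_u)}$. Interpolation then gives

$$
\|g\|_{H^s}^2\le Ca^2k_j2^{j(2s-d_u)}\le Ca^2A^2\le B^2. \tag{11}
$$

Two Gaussians with covariance $\sigma^2I$ and means at distance $v$ have total variation distance at least $c\min\{1,v\}$. The density of $x_0$ is at least $c$ on the unit cube. Since $a\le1$, every admissible map $\pi$ satisfies

$$
\mathcal V_1\ge c\,a\int_{[0,1]^{d_x}}\min\{1,|\hat f-f|(x,\pi(x))/a\}\,dx. \tag{12}
$$

Call a learner *$\epsilon$-accurate* if $\mathcal V_1\le\epsilon$ with probability at least $0.95$ on every instance satisfying Assumption 1.

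**Theorem 2.** For $\epsilon\le cB$, every $\epsilon$-accurate learner needs

$$
T\ge c\,\epsilon^{-2}(B/\epsilon)^\kappa .
$$

This holds even with resets, and even if accuracy is required only for $p_0=0$.

*Proof.* Choose $(i,j)$ with $W_{ij}=W$, and select $k=\min\{k_j,2^{i'd_u}\}$ bands of depth $i$. A group $\gamma$ consists of a depth-$i$ block $I$ and a selected band. Its candidates are the bumps $\phi_{I,V}$, where $V$ ranges over the dyadic subcubes of the band with side $2^{-j}$. Thus

$$
G=k2^{id_x},\qquad K=2^{(j-i')d_u},\qquad GK=W.
$$

Let $\lambda_{\gamma l}$ be uniform on $\mathrm{core}(I)\times\{\omega\,\mathrm{center}(V)\}$. By (11), every resulting instance satisfies Assumption 1.

Fix a selected band with center $v_0$, and let $v_I$ be the center of the candidate drawn for block $I$. Define

$$
\pi(x)=\omega\Big(v_0+\sum_I\psi_I(x)(v_I-v_0)\Big).
$$

This map takes values in $\mathcal U$, equals $\omega v_I$ on the core of $I$, and satisfies

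$$
|\pi(x)-\pi(x')|\le C\omega2^{-i'}\min\{1,2^i|x-x'|\}\le2C\omega|x-x'|^\alpha .
$$

It is therefore admissible for small $\omega$. Averaging (12) over the selected bands gives $\mathcal V_1\ge c_1a\ell$.

Take $a=12\epsilon/c_1$. Since $1/11>0.05$, Lemma 6 forces $NT\ge\sigma^2W/(12a^2)$. Lemma 1 completes the proof. ∎

**Theorem 3.** Suppose an $\epsilon$-accurate learner has a sampler that is (a) prior-blind, (b) nonadaptive, or (c) open-loop with $d_u\le d_x$. Then, for $\epsilon\le cB$,

$$
T\ge c\,\epsilon^{-2}(B/\epsilon)^{\kappa_0}.
$$

Conversely, uniformly random actions obey all three restrictions, and they achieve $\mathcal E\le\epsilon$ with probability $0.95$ in $\epsilon^{-2-\kappa_0-o(1)}$ episodes as $\epsilon\to0$ with the other parameters fixed.

*Proof.* Let $I$ range over the $D=2^{Jd_x}$ columns of level $J$, and $V$ over the $M=2^{Jd_u}$ dyadic action cubes of side $2^{-J}$. In each case we take

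$$
g=a\sum_I\xi_I\,\phi_{I,V(I)}\,e_1
$$

for a suitable choice of $V(I)$, with independent uniform $\xi_I\in\{-1,0,1\}$. By (11), $\|g\|_{H^s}\le B$.

We will exhibit an admissible $\pi$ with $\phi_{I,V(I)}(x,\pi(x))=1$ on the core of each $I$. We take $\lambda_I$ to be the image of the uniform law on that core under $x\mapsto(x,\pi(x))$. Then (12) gives $\mathcal V_1\ge c_1a\ell$, and we set $a=12\epsilon/c_1$.

We will also show that $\bar n\le Cn/M$. Apply Lemma 6 with $G=D$ and $K=1$, conditionally on $p_0$ and $V(\cdot)$, and average using Jensen's inequality. This gives $n\ge cDM/a^2\ge cA^{\kappa_0}/a^2$, as required.

*(a)* Draw independent uniform $\xi_{I,V}\in\{-1,0,1\}$ for all pairs, and put $f=a\sum_{I,V}\xi_{I,V}\phi_{I,V}e_1$. Independently draw a uniform $V^*$, and let $p_0$ consist of the terms with $V\ne V^*$. Then $|p_0|\le1$, $V(I)\equiv V^*$, and we can take $\pi\equiv\omega\,\mathrm{center}(V^*)$. The law of a prior-blind sampler's queries depends only on $f$, which is independent of $V^*$. Hence $\bar n\le n/M$.

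*(b)* Take $p_0=0$, let $V(I)\equiv V^*$ be uniform, and use the same $\pi$. Condition on the rules drawn for the episodes. Since $M\le a^{-C}$, we have $3Na^2\log(eM)\le\sigma^2$ for small $\epsilon$. Apply Lemma 4 to each episode, comparing $f$ with the zero dynamics. The probability that a given query lies in the supports indexed by $V^*$ is at most $e$ times its value under the zero dynamics, plus $1/M$. Summing over queries and averaging over $V^*$ gives $\bar n\le(e+1)n/M$.

*(c)* Take $p_0=0$, and let $V(I)$ be the projection of $I$ onto its first $d_u$ coordinates. Let $\pi(x)$ be $\omega$ times those coordinates of $x$, each clipped to $[0,1]$. This map is admissible for small $\omega$. For fixed $u$, the states $x$ for which $(x,u)$ lies in one of the supports have volume at most $1/M$. Given $f$ and the history through the choice of $u_t$, the state $x_t$ has density at most $(2\pi\sigma^2)^{-d_x/2}$. Hence $\bar n\le Cn/M$.

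*Converse.* Use only the first transition of each episode. Keep the cells and the parameters $A,\Lambda$ from Theorem 1, but let $p_X=\mathbb P(x_0\in X)$. On $\mathcal X_0$, the density of any $x_t$ under any policy is at most

$$
\Xi=\exp\big(\sqrt{d_x}\,R'(R+C_0)/\sigma^2\big)=\zeta^{-o(1)}
$$

times that of $x_0$. Set $\hat f=p_0$ outside $\mathcal X_0$ and over cells with $p_X\le\zeta$.

In every other cell, fit all cubes of level at most $J$ at accuracy $\eta=\sqrt{\zeta/p_X}$, using the first samples that fall in each. A cube receives a sample with probability at least $p_X2^{-Jd}/e$ per episode, so $C\Lambda A^{\kappa_0}/\zeta$ episodes suffice. By Lemma 2 and the tail bound in Lemma 3, the local error is at most $C\Lambda\eta$. Thus $\mathcal E^2\le CNS\Xi\Lambda^2\zeta$, and a choice $\zeta=\epsilon^{2+o(1)}$ finishes the proof. ∎

Part (a) explains the role of the prior. The true dynamics may have fine structure everywhere, with the prior describing most of it correctly. The data alone then give no indication of which part is missing from the prior. An estimator that consults the prior afterwards has too few samples there to correct it.

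## IV. Consequences for Benchmarks and Control

### A. Exponents for Lipschitz Controllers

Let $\alpha=1$. Since $s>d/2$, we have $d_x/(s-d_u/2)<d/s$. Therefore

$$
\kappa=d/s\qquad\text{whenever }d_u\le d_x.
$$

The minimax error after $T$ episodes is then $\tilde\Theta(T^{-s/(2s+d)})$. This is the classical rate for $L^2$ regression under one fixed design distribution [17]. Accuracy under every Lipschitz controller costs only logarithmic factors more.

The table evaluates the exponent of $1/\epsilon$ at the dimensions of the two systems studied in [1]. The entries come from the formulas, not from experiments. The last column is the exponent of [4], whose criterion requires accuracy from every initial state.

| $(d_x,d_u)$ | $\nu$ | Optimal, $2+\kappa$ | Restricted, $2+\kappa_0$ | $2+d/\nu$ |
|---|---|---|---|---|
| Pendulum $(2,1)$ | $1/2$ | 3.50 | 4.00 | 8 |
| Pendulum $(2,1)$ | $3/2$ | 3.00 | 3.20 | 4 |
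| Half-cheetah $(18,6)$ | $3/2$ | 3.78 | 4.29 | 18 |

The gap closes in two limits. At $\alpha=0$ we have $\kappa=\kappa_0$, so there is no polynomial gain when every measurable controller must be served. Both exponents also tend to zero as $s\to\infty$. The separation concerns finite smoothness, and we do not claim it for the RBF kernel used in [1].

### B. Control Using the Learned Model

The same rates govern planning for costs that are revealed after exploration.

**Corollary 1.** Let $\mathcal R$ be the supremum of the true suboptimality, relative to $\Pi$, of a policy that is optimal in $\Pi$ for $\hat f$. The supremum is over all Borel trajectory costs with values in $[0,1]$ and all such optimal policies. Then

$$
\mathcal V_1/2\le\mathcal R\le\mathcal E/\sigma .
$$

Consequently, Theorems 1–3 give the exact exponents for achieving $\mathcal R\le\epsilon$.

*Proof.* Expected costs under $f$ and $\hat f$ differ by at most $\mathcal V$. The upper bound follows from (3).

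For the lower bound, fix $\pi\in\Pi$. Let $v(x)$ be the total variation distance between the two next-state laws at $(x,\pi_0(x))$. If $u_0=\pi_0(x_0)$ and $v(x_0)>0$, charge $0$ when $x_1$ is more likely under $\hat f$ than under $f$, and charge $1$ otherwise. In all other cases charge $1/2$.

A policy $\pi'$ has model cost $(1-b)/2$ and true cost $(1+b)/2$, where

$$
b=\mathbb E\big[v(x_0)\mathbf 1\{\pi'_0(x_0)=\pi_0(x_0)\}\big].
$$

The optimal policies for the model, which include $\pi$, all have $b=\mathbb Ev(x_0)$. A constant action that is not an atom of $\pi_0(x_0)$ has $b=0$. Hence $\mathcal R\ge\mathbb Ev(x_0)/2$, and we take the supremum over $\pi$. ∎

## V. Conclusion

We found the minimax rate for actively learning dynamics whose discrepancy from a prior model lies in a Matérn RKHS ball. For every class of Hölder controllers with positive exponent, using the prior during sampling gives a polynomial gain over using it only for estimation. Arbitrary state resets give no further polynomial gain.

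These results establish the principle proposed in [1] by a different sampling rule, and they do not analyze that paper's acquisition function. The guarantee is statistical. It assumes known $s$, $B$, and $\alpha$, a noisy initial state, and the ability to plan in a known model. The degree of the polynomial factor in Theorem 1 depends on the dimensions and the smoothness.

## References

[1] K. S. Miller, A. J. Thorpe, and U. Topcu, "Active learning of dynamics using prior domain knowledge in the sampling process," arXiv:2403.17233, 2024.

[2] B. Sukhija, L. Treven, C. Sancaktar, S. Blaes, S. Coros, and A. Krause, "Optimistic active exploration of dynamical systems," *NeurIPS*, 2023.

[3] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun, "Information theoretic regret bounds for online nonlinear control," *NeurIPS*, 2020.

[4] A. Kayal, S. Vakili, L. Toni, and A. Bernacchia, "Near-optimal sample complexity in reward-free kernel-based reinforcement learning," *AISTATS*, 2025.

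[5] H. Hu and D. Simchi-Levi, "Minimax regret for Sobolev kernel-based reinforcement learning," arXiv:2610.34045, 2026.

[6] R. Castro, R. Willett, and R. Nowak, "Faster rates in regression via active learning," *NeurIPS*, 2005.

[7] A. D. Bull, "Spatially-adaptive sensing in nonparametric regression," *Ann. Statist.*, vol. 41, 2013.

[8] S. Heinrich, "Randomized complexity of parametric integration and the role of adaption," Parts I and II, *J. Complexity*, 2024 (Part II: arXiv:2306.13499).

[9] A. Maiti, Y. Xu, and K. Jamieson, "On the power of adaptivity for ε-best arm identification in linear bandits," arXiv:2605.15663, 2026.

[10] N. Jiang, "PAC reinforcement learning with an imperfect model," *AAAI*, 2018.

[11] C. Dann, Y. Mansour, and M. Mohri, "Theoretical foundations and effective algorithms for policy-aware simulator learning," arXiv:2605.29032, 2026.

[12] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2005.

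[13] T. Dupont and R. Scott, "Polynomial approximation of functions in Sobolev spaces," *Math. Comp.*, vol. 34, 1980.

[14] R. I. Brafman and M. Tennenholtz, "R-max: A general polynomial time algorithm for near-optimal reinforcement learning," *J. Mach. Learn. Res.*, vol. 3, 2002.

[15] C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu, "Reward-free exploration for reinforcement learning," *ICML*, 2020.

[16] J. Scarlett, I. Bogunovic, and V. Cevher, "Lower bounds on regret for noisy Gaussian process bandit optimization," *COLT*, 2017.

[17] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.*, vol. 10, 1982.
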